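# Bounded Sections of Fixed Point Sets and Split Feasibility Problems in Uniformly Convex Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which bounded constraints can be written as $Lx\in F(T)$, with $L$ linear and $T$ nonexpansive. Let $T$ act on a uniformly convex Banach space $E$. Suppose that $F(T)$ contains a ball of radius $r$, and that its section through the centre, parallel to a closed subspace $Y$, lies in the concentric ball of radius $R$. We prove that $Y$ is complemented in $E$ and isomorphic to a Hilbert space. The isomorphism constant depends only on $R/r$ and the modulus of convexity of $E$. Consequently, a bounded split constraint with a uniformly convex target and a Slater point can occur only on a space isomorphic to a Hilbert space.

*2020 Mathematics Subject Classification.* 47H09, 46C15, 46B07, 47J25

*Keywords.* Split feasibility problem; Nonexpansive mapping; Slater condition; Contractive projection

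## 1. Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of a convex set whose image under a linear operator lies in a second convex set. Takahashi, Xu and Yao [2] studied the following generalization in Hilbert spaces: find $x\in E_1$ such that

$$0\in Bx\quad\text{and}\quad Lx\in F(T). \tag{1.1}$$

Here $B$ is maximal monotone, $L:E_1\to E_2$ is bounded and linear, and $F(T)$ is the fixed point set of a nonexpansive mapping $T:E_2\to E_2$.

Liu, Chang, Zuo and Li [3] treated (1.1) in Banach spaces. They allow $E_2$ to be any smooth, strictly convex and reflexive space, but require $E_1$ to be 2-uniformly convex and 2-uniformly smooth. By Kwapień's theorem [4], such an $E_1$ is isomorphic to a Hilbert space. The restriction on $E_1$ enters their work through the estimates for the algorithm. Of $F(T)$ they use only that it is closed and convex.

In a Hilbert space every nonempty closed convex set is a fixed point set, but elsewhere fixed point sets are much more special. Building on Kakutani [5] and de Figueiredo and Karlovitz [6], Bruck [7] proved that a space of dimension at least three is an inner product space if some bounded *smooth* convex body in it is a nonexpansive retract. Related results concern the usual norm of $L_p$ [8, 9], spaces with many isometric reflections [10], and spaces in which every compact convex set is a Lipschitz retract [11].

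These results do not determine the possible constraints in (1.1). The set $F(T)$ may be unbounded and nonsmooth, and both $L$ and $E_2$ may be chosen freely. This leads to the following question.

*On which spaces $E_1$ can a bounded constraint be written as $Lx\in F(T)$, subject to the Slater condition*

$$L(E_1)\cap\operatorname{int}F(T)\neq\emptyset\,? \tag{1.2}$$

We answer it for uniformly convex $E_2$. Up to isomorphism, the possible spaces $E_1$ are exactly those admitted in [3]. Our estimate does not involve the dimension, so it also restricts constraints in $\mathbb R^n$. The proof extracts contractive hyperplane projections from $F(T)$, as in [6, 7], and then builds quadratic forms from random products of these projections.

## 2. Preliminaries

All spaces are real. We write $\mathbb B(p,r)$ for a closed ball and $\delta_E$ for the modulus of convexity. A space is *$D$-Hilbertian* if it has an inner product norm with $\|x\|\le|x|\le D\|x\|$. We use two standard facts: the fixed point set of a nonexpansive mapping on a strictly convex space is closed and convex, and a continuous convex function on a reflexive space is differentiable on a dense set.

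The letter $g$, with or without indices, denotes a standard Gaussian vector, and the $\varepsilon_i$ are independent random signs. For an operator $A:\ell_2^n\to E$, put

$$\ell(A)=(\mathbb E\|Ag\|^2)^{1/2},\qquad h(A)=\Big(\sum_j\|Ae_j\|^2\Big)^{1/2}.$$

Both are norms, and $\ell(AU)\le\ell(A)\|U\|$.

**Lemma 2.1** [12, 13] Let $E$ be uniformly convex. There are $q\ge2$ and $C_0\ge1$, depending only on $\delta_E$, with the following properties.

(1) For $x_1,\dots,x_n\in E$,
$$C_0^{-1}\Big(\sum\|x_i\|^q\Big)^{1/q}\le\mathbb E\Big\|\sum\varepsilon_ix_i\Big\|\le C_0n^{1-1/q}\max_i\|x_i\|.$$
The left inequality also holds with Gaussian coefficients.

(2) ($K$-convexity.) If $\Phi:\mathbb R^n\to E^*$ is continuous and $\|\Phi\|\le1$, then its *linear part* $\Gamma\xi=\mathbb E[\langle g,\xi\rangle\Phi(g)]$ satisfies $\ell(\Gamma)\le C_0$.

(3) There is an even continuous convex function $\Theta$ on $E^*$ such that $0\le\Theta(\psi)\le\|\psi\|^q$ and
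$$\Theta(\psi)+\Theta(\psi')-2\Theta\Big(\frac{\psi+\psi'}2\Big)\ge C_0^{-1}\|\psi-\psi'\|^q.$$

**Lemma 2.2** (Gaussian concentration and Chevet's inequality; see [14]) Let $A$ map $\ell_2^n$ into a Banach space. Then $\operatorname{Var}\|Ag\|\le\|A\|^2$. If $g_1,\dots,g_M$ are independent and $G$ is defined on $\ell_2^M$ by $Ge_k=Ag_k$, then
$$(\mathbb E\|G\|^2)^{1/2}\le C\big(\ell(A)+\sqrt M\|A\|\big)$$
with an absolute constant $C$.

**Lemma 2.3** [15] A Banach space $Y$ is $D$-Hilbertian if and only if $h(XU)\le Dh(X)$ for all $N$, all $X:\ell_2^N\to Y$ and all linear contractions $U$ on $\ell_2^N$.

**Lemma 2.4** [16] If an operator $X$ from $\ell_2^N$ into a Banach space has rank at most $n$, then $h(X)^2\le4\sum_i\|X\xi_i\|^2$ for some orthonormal system $(\xi_i)$ of at most $n$ vectors.

For a fixed space $Y$, let $d(n)$ be the least $D\ge1$ such that every subspace of dimension at most $n$ is $D$-Hilbertian. John's theorem gives $d(n)\le\sqrt n$. The next estimates are standard consequences of [16]; compare [17].

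**Lemma 2.5** (1) If $X:\ell_2^N\to Y$ and $U$ is a contraction of rank at most $n$, then $h(XU)\le4d(n)^2h(X)$.

(2) For positive integers $n,s$, we have $d(n^s)\le4d(n)^{2s}$.

**Proof** Let $t(n)$ and $c(n)$ be the Rademacher type 2 and cotype 2 constants of $Y$ for $n$ vectors. They are submultiplicative and at most $d(n)$. They also bound the corresponding Gaussian constants.

Let $\pi$ be the orthogonal projection onto the range of $U$. Lemma 2.4 gives
$$h(XU)\le2c(n)\ell(XU)\le2c(n)\ell(X\pi).$$
By the Hahn–Banach theorem there is $X':\ell_2^N\to Y^*$ such that $\sum_j\langle Ze_j,X'e_j\rangle\le\ell(Z\pi)$ for every $Z:\ell_2^N\to Y$, with equality for $Z=X$. Then $X'=X'\pi$. Take the system $(\xi_i)$ of Lemma 2.4 for $X'$. Testing on operators $Z$ that vanish on its orthogonal complement gives $\sum\|X'\xi_i\|^2\le t(n)^2$. Hence $\ell(X\pi)\le h(X')h(X)\le2t(n)h(X)$, and so
$$h(XU)\le4t(n)c(n)h(X).$$
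This proves (1).

The last inequality also holds if $X$, instead of $U$, has rank at most $n$: compose $U$ with the projection onto $(\ker X)^\perp$. Lemma 2.3 therefore gives $d(n)\le4t(n)c(n)$, and (2) follows by submultiplicativity. ∎

We need three more notions.

- A *contractive pair* is a pair $(u,f)\in E\times E^*$ with $\|f\|=f(u)=1$ and $\|x-f(x)u\|\le\|x\|$ for all $x$. Necessarily $1\le\|u\|\le2$.
- $\mathcal Q$ is the set of quadratic forms on $E$ with $0\le Q(x)\le\|x\|^2$. It is convex and compact for pointwise convergence.
- A random vector is *$\sigma$-diffuse* if it has the form $Ag$, where $A$ is a finitely valued random operator, independent of $g$, with $\ell(A)=1$ and $\|A\|\le\sigma$.

## 3. The Main Results

**Theorem 3.1** Let $E$ be a uniformly convex Banach space, $T:E\to E$ a nonexpansive mapping and $Y$ a closed subspace of $E$. Suppose that, for some $p\in E$ and $0<r\le R$,
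$$\mathbb B(p,r)\subseteq F(T),\qquad F(T)\cap(p+Y)\subseteq\mathbb B(p,R). \tag{3.1}$$
Then:

(1) $Y$ is $D$-Hilbertian, where $D$ depends only on $R/r$ and $\delta_E$;

(2) $Y$ is complemented in $E$.

**Proof** Translate so that $p=0$, and put $K=F(T)$ and $\eta=r/(2R)$. The argument has six steps.

**Step 1** *For every nonzero $y\in Y$ there is a contractive pair with $f(y)>\eta\|y\|$.*

First, for every $w\in E$ there is $w'\in K$ such that
$$\|w'-k\|\le\|w-k\|\quad\text{for all }k\in K. \tag{3.2}$$
Indeed, the points $w'\in E$ satisfying (3.2) form a nonempty closed convex $T$-invariant set. Since $T0=0$, its unique point of least norm is fixed. This argument goes back to [18].

Let $\mu$ be the Minkowski functional of $K$. Let $x$ be a point of differentiability with $\mu(x)=1$, and put $f=\mu'(x)$. Then $f(x)=1$, $f\le1$ on $K$, and $\|f\|\le1/r$. If $f(z)<0$, then $x+tz\in K$ for all small $t>0$.

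Fix $e$ with $f(e)=1$. Apply (3.2) to $w=x+te$, and write $w'=x+tv_t$. Then $\|v_t\|\le\|e\|$ and $f(v_t)\le0$. A weak cluster point $v$ of $v_t$ as $t\to0$ satisfies $f(v)\le0$ and
$$\|v-z\|\le\|e-z\|$$
whenever $f(z)<0$, hence also whenever $f(z)=0$. Moving $v$ towards $e$ preserves these inequalities, so we may assume $f(v)=0$.

Put $u=e-v$. The operator $w\mapsto w-f(w)u$ fixes $\ker f$ and sends $e-z$ to $v-z$ for $z\in\ker f$. It is therefore a contraction, and $(\|f\|u,f/\|f\|)$ is a contractive pair.

Finally, (3.1) gives $\mu(y)\ge\|y\|/R$. At a point of differentiability sufficiently close to $y$, the derivative satisfies $f(y)>\|y\|/(2R)$. Since $\mu$ is positively homogeneous, the construction applies to this $f$ and proves the claim.

**Step 2** *For $0<\epsilon<1$ there are $\gamma\in(0,1)$ and an integer $b\ge2$, depending only on $\epsilon$ and $\delta_E$, with the following property.*

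*Let $N\ge2$, and let $y$ be a random vector in a subspace $F\subseteq E$ of dimension at most $N$, with $\mathbb E\|y\|^2\le1$. Let $A:\ell_2^n\to E$ satisfy $\ell(A)=1$ and $\sigma:=\|A\|\le N^{-b}$. Let $g$ be independent of $y$, and let $\mathcal W$ be a finite set of contractive pairs. Suppose that, with probability at least $\epsilon$, some pair in $\mathcal W$ satisfies*
$$f(y)\ge\epsilon,\qquad f(Ag)\ge\epsilon. \tag{3.3}$$
*Then $\mathbb EQ(y)\ge\gamma$ for some $Q\in\mathcal Q$.*

Constants in this step depend only on $\epsilon$ and $\delta_E$. The integer $b$ is chosen last, so $\sigma$ may be assumed smaller than any such constant. Let $(u,f)$ be the first pair in $\mathcal W$ satisfying (3.3), or $(0,0)$ if there is none.

(a) We first show that $u$ is correlated with a linear function of a Gaussian vector.

Put $\tau=\frac\epsilon8\delta_E(\frac\epsilon8)$. For $x\in E$, let $\varphi(x)$ be the unique maximizer of $\psi(x)-\tau\Theta(\psi)$ on the unit ball of $E^*$. The map $\varphi$ is odd, and $\langle x,\varphi(x)\rangle\ge\|x\|-\tau$. Comparing two maximizers with their midpoint and using Lemma 2.1(3), we get
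$$\|\varphi(x)-\varphi(x')\|\le C\|x-x'\|^{1/(q-1)}. \tag{3.4}$$
If $\|x\|\le2$ and $f(x)\ge\epsilon/4$, uniform convexity applied to $x$ and $x-f(x)u$ gives $\|x-\frac12f(x)u\|\le\|x\|-2\tau$. Thus $\frac12f(x)\langle u,\varphi(x)\rangle\ge\tau$, and therefore
$$\langle u,\varphi(x)\rangle\ge\tau. \tag{3.5}$$

Let $g'$ be independent of $(y,g)$, and set
$$\Lambda(\rho)=\mathbb E\big\langle u,\varphi\big(A(\rho g+\sqrt{1-\rho^2}\,g')\big)\big\rangle.$$
Since $u$ takes finitely many values, Hermite expansion represents $\Lambda$ as a power series on $(-1,1)$. Oddness gives $\Lambda(0)=0$.

We have $\mathbb Ef(Ag')^2\le\sigma^2$, and $\mathbb P(\|Ag\|>2)\le\sigma^2$ by Lemma 2.2. Hence, for $\rho=1/2$, inequality (3.5) applies whenever $f\ne0$, except on an event of probability at most $C\sigma^2$. It follows that $\Lambda(1/2)\ge\tau\epsilon/2$. By the mean value theorem, we can fix $\rho\in(0,1/2)$ with
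$$(1-\rho)\Lambda'(\rho)\ge\tau\epsilon/2.$$

Write $g=\sqrt\rho\,g_0+\sqrt{1-\rho}\,\zeta$, where $g_0$ and $\zeta$ are standard Gaussian and $y,g_0,\zeta$ are independent. For fixed $g_0$, let $\Gamma=\Gamma_{g_0}$ be the linear part of $\zeta\mapsto\varphi(Ag)$. Then
$$\ell(\Gamma)\le C_0,\qquad\|\Gamma\|\le C\sigma^{1/(q-1)}. \tag{3.6}$$
The first bound is Lemma 2.1(2). For the second, fix a unit vector $\xi$. In the integral defining $\Gamma\xi$, subtract the value of the function at $\zeta-\langle\zeta,\xi\rangle\xi$. This leaves the integral unchanged, and (3.4) gives the bound.

In $\mathbb E\langle u,\varphi(Ag)\rangle$, replace $\zeta$ inside $\varphi$ by $s\zeta+\sqrt{1-s^2}\,\zeta'$, with $\zeta'$ an independent copy. The result is $\Lambda(\rho+(1-\rho)s)$. The linear coefficient in $s$, computed by Hermite expansion in $\zeta$, gives
$$\mathbb E\langle u,\Gamma_{g_0}\zeta\rangle=(1-\rho)\Lambda'(\rho)\ge\tau\epsilon/2.$$
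The second moment of $\langle u,\Gamma_{g_0}\zeta\rangle$ is at most $4C_0^2$. So this variable is at least $\tau\epsilon/4$ with probability bounded below by a positive constant.

Also, $\zeta=\sqrt{1-\rho}\,g+\sqrt\rho\,g''$ with $g''$ independent of $(y,g)$. Thus $f(A\zeta)\ge\epsilon/4$ whenever $f\ne0$, except on an event of probability at most $C\sigma^2$.

Consequently there are a constant $a\in(0,1)$ and a value of $g_0$, which we now fix, such that
$$f(y)\ge a,\qquad f(A\zeta)\ge a,\qquad\langle u,\Gamma\zeta\rangle\ge a \tag{3.7}$$
hold together with probability at least $a$. Redefine $(u,f)$ as $(0,0)$ outside this event. Fixing $g_0$ has not changed the laws of $y$ and $\zeta$.

(b) Define $Sx=x-\mathbb E[f(x)u]$. We claim that, whenever
$$M^2\max\{\|A\|,\|\Gamma\|\}\le1, \tag{3.8}$$
all $x\in E$ and $\psi\in E^*$ satisfy
$$\sum_{k=0}^{M-1}\mathbb Ef(S^kx)^2\le C_1\|x\|^2,\qquad\sum_{k=0}^{M-1}\mathbb E\psi(S^ku)^2\le C_1\|\psi\|^2, \tag{3.9}$$
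where $C_1\ge1$ does not depend on $M$.

Take independent copies $(u_k,f_k,\zeta_k)$ of $(u,f,\zeta)$. For $\|x\|\le1$, consider the randomized Kaczmarz type iteration (compare [19])
$$x_0=x,\qquad c_k=f_k(x_{k-1}),\qquad x_k=x_{k-1}-c_ku_k.$$
Then $\|x_k\|\le1$ and $|c_k|\le1$. By (3.7),
$$a\sum_{k=1}^Mc_k^2\le\Big\langle x-x_M,\sum_kc_k\Gamma\zeta_k\Big\rangle+\sum_{k\ne l}|\langle u_l,\Gamma\zeta_k\rangle|.$$
By independence, each term of the last sum has expectation at most $2\|\Gamma\|$. The first term is at most $2\|G\|(\sum c_k^2)^{1/2}$, where $Ge_k=\Gamma\zeta_k$. Lemma 2.2, (3.6) and (3.8) now give
$$a\,\mathbb E\sum c_k^2\le C\Big(\mathbb E\sum c_k^2\Big)^{1/2}+2.$$
Thus $\mathbb E\sum c_k^2$ is bounded by a constant. Since $x_k$ is independent of $f_{k+1}$ and has mean $S^kx$, Jensen's inequality proves the first half of (3.9).

For the second half, start from $\psi_0=\psi$ with $\|\psi\|\le1$, and use the adjoint iteration $\psi_k=\psi_{k-1}-\psi_{k-1}(u_k)f_k$. Its coefficients are bounded by 2, and the same argument applies with $A\zeta_k$ in place of $\Gamma\zeta_k$.

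(c) Set $M=\lceil4C_1N^2/a^4\rceil$. By (3.6), a sufficiently large constant $b$ ensures (3.8) for every $N\ge2$. Put
$$Q_0(x)=\sum_{k<M}\mathbb Ef(S^kx)^2.$$
Then $Q_0/C_1\in\mathcal Q$.

To bound $Q_0$ from below, we pair the two square functions in (3.9), a device familiar from the theory of Ritt operators [20]. For $j\le M$,
$$\psi(x-S^jx)=\sum_{i=0}^{j-1}\mathbb E\big[\psi(S^{\lceil i/2\rceil}u)\,f(S^{\lfloor i/2\rfloor}x)\big].$$
Each exponent occurs at most twice in each factor. The Cauchy–Schwarz inequality yields
$$\|x-S^jx\|^2\le4C_1Q_0(x). \tag{3.10}$$

Let $(w_i)$ be an Auerbach basis of $F$. Since $\|\psi|_F\|^2\le N\sum_i\psi(w_i)^2$, (3.9) gives
$$\sum_{j<M}\mathbb E\|(f\circ S^j)|_F\|^2\le C_1N^2.$$
Some term of this sum is at most $a^4/4$. For that $j$, we have $\mathbb E|f(S^jy)|\le a^2/2$. But $\mathbb Ef(y)\ge a^2$ by (3.7), so $\mathbb E\|y-S^jy\|\ge a^2/2$. By (3.10), the assertion holds with $Q=Q_0/C_1$ and $\gamma=a^4/(16C_1^2)$.

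**Step 3** Fix an integer $m\ge(16C_0/\eta)^q$, and take $\gamma,b$ from Step 2 with $\epsilon=m^{-4}$.

*Let $m=N_0\le N_1\le\dots\le N_m$. For $1\le l\le m$, let $y_l$ be an $N_{l-1}^{-b}$-diffuse random vector in a subspace of $Y$ of dimension at most $N_l$. Then $\mathbb EQ(y_l)\ge\gamma$ for some $l$ and some $Q\in\mathcal Q$.*

Realize the vectors $y_l=A_lg_l$ independently. They lie in a common finite-dimensional subspace of $Y$. By Step 1 and compactness, there is a finite set $\mathcal W$ of contractive pairs with $\max_{\mathcal W}f(x)\ge\eta\|x\|$ on that subspace.

Lemma 2.2 gives $\mathbb E\|y_l\|\ge1/2$ and $\mathbb P(\|y_l\|>2)\le m^{-4}$. By symmetry and Lemma 2.1(1),
$$\mathbb E\Big\|\sum y_l\Big\|\ge\frac{m^{1/q}}{2C_0}\ge\frac8\eta.$$
Since $\mathbb E\|\sum y_l\|^2\le m^2$, the Paley–Zygmund inequality gives $\|\sum y_l\|\ge4/\eta$ with probability at least $16m^{-2}$.

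Thus, with probability at least $m^{-2}$, some pair in $\mathcal W$ has $\sum f(y_l)\ge4$ while every $f(y_l)\le2$. At least two of the numbers $f(y_l)$ are then at least $1/m$.

It follows that, for some fixed $l<l'$, condition (3.3) holds for $y_l$ and $A_{l'}g_{l'}$ with probability at least $m^{-4}$. This remains true after conditioning on a suitable value of $A_{l'}$. Since $\|A_{l'}\|\le N_l^{-b}$, Step 2 applies.

**Step 4** *There is a positive integer $s$, depending only on $\delta_E$, with the following property. Let $k\ge2$ be an integer and $\kappa=k^s$. Let $z$ be a finitely valued random unit vector in $Y$ such that*
$$\mathbb E\psi(z)^2\le\|\psi\|^2/\kappa\quad\text{for all }\psi\in E^*. \tag{3.11}$$
*Then there is a $(1/k)$-diffuse random vector $y$ in the span of the values of $z$ such that*
$$\mathbb EQ(y)\le8d(\kappa)^2\,\mathbb EQ(z)\quad\text{for all }Q\in\mathcal Q. \tag{3.12}$$

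Take independent copies $z_1,\dots,z_\kappa$, and define $Z:\ell_2^\kappa\to Y$ by $Ze_i=z_i/\sqrt\kappa$. Symmetrization, the contraction principle [14] and Lemma 2.1(1) give
$$\mathbb E\|Z\|^2=\mathbb E\sup_{\|\psi\|\le1}\frac1\kappa\sum_i\psi(z_i)^2\le\frac1\kappa+\frac4\kappa\mathbb E\Big\|\sum_i\varepsilon_iz_i\Big\|\le5C_0\kappa^{-1/q}.$$
We condition on the event $\|Z\|^2\le10C_0\kappa^{-1/q}$, which has probability at least $1/2$.

Put $J=\lceil(2C_0k)^q\rceil$ and $\nu=\lceil\log_2(4\kappa)\rceil$. Choose $s$ so large that $10C_0\nu J\kappa^{-1/q}\le1/4$ for every $k\ge2$.

Select orthonormal vectors $\xi_j$ greedily. That is, if $\pi_j$ is the orthogonal projection onto $\{\xi_1,\dots,\xi_j\}^\perp$, choose $\xi_{j+1}$ in its range with $\|Z\xi_{j+1}\|=\|Z\pi_j\|$. For $j\le\nu J$, we have $h(Z(I-\pi_j))\le\sqrt j\,\|Z\|\le1/2$. Since $h(Z)=1$,
$$\ell(Z\pi_j)\ge\frac{h(Z\pi_j)}{d(\kappa)}\ge\frac1{2d(\kappa)}\ge\frac1{2\sqrt\kappa}. \tag{3.13}$$

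Suppose that $\|Z\pi_j\|>\ell(Z\pi_j)/k$ for all $j\le\nu J$. By Lemma 2.1(1),
$$\ell(Z\pi_j)\ge C_0^{-1}J^{1/q}\|Z\pi_{j+J}\|\ge2\ell(Z\pi_{j+J})\qquad(j+J\le\nu J).$$
As $\ell(Z)\le\sqrt\kappa$, this gives $\ell(Z\pi_{\nu J})\le1/(4\sqrt\kappa)$, contrary to (3.13).

Hence, for some $j\le\nu J$, the operator $A=Z\pi_j/\ell(Z\pi_j)$ has norm at most $1/k$. Take the first such $j$ and put $y=Ag$. For fixed $Z$,
$$\mathbb E_gQ(Z\pi_jg)\le\mathbb E_gQ(Zg)=\frac1\kappa\sum_iQ(z_i).$$
The normalization costs a factor of at most $4d(\kappa)^2$, and the conditioning a factor of at most 2. This proves (3.12).

**Step 5** *We prove assertion (1).*

Define
$$\Delta_0=m,\qquad D_l=256\gamma^{-1}\Delta_{l-1}^{4bs},\qquad\Delta_l=4D_l^4.$$
These numbers increase with $l$ and depend only on $R/r$ and $\delta_E$. By Lemma 2.3, it suffices to show that $\sup_nd(n)\le D_m$. Assume the contrary, and put $N_0=m$.

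Suppose that $l\le m$ and that $N_{l-1}\ge m$ has been chosen with $d(N_{l-1})\le\Delta_{l-1}$. Put $k=N_{l-1}^b$ and $\kappa=k^s$. Lemma 2.5(2) gives
$$16d(\kappa)^2\le D_l. \tag{3.14}$$
Let $N_l$ be the least integer with $d(N_l)>D_l$. Then $N_l>\kappa\ge N_{l-1}$, and
$$d(N_l)\le d\big((N_l-1)^2\big)\le4D_l^4=\Delta_l.$$

By Lemma 2.3, there are a subspace $F_l\subseteq Y$ of dimension at most $N_l$, an operator $X:\ell_2^n\to F_l$ and a contraction $U$ such that
$$h(XU)=1,\qquad h(X)\le1/D_l.$$
Adding zero coordinates, we may assume $n>\kappa$. Choose $\xi_1,\dots,\xi_\kappa$ greedily for $XU$, as in Step 4, and put $V=XU\pi_\kappa$. Two applications of Lemma 2.5(1), together with (3.14), give
$$h(XU-V)\le\frac14,\qquad\kappa\|V\|^2\le\sum_{j\le\kappa}\|XU\xi_j\|^2\le\frac1{16}.$$
In particular, $h(V)\ge3/4$.

Let $z$ take the value $Ve_j/\|Ve_j\|$ with probability $\|Ve_j\|^2/h(V)^2$. Then $\mathbb E\psi(z)^2=\|V^*\psi\|^2/h(V)^2$, so (3.11) holds. For $Q\in\mathcal Q$,
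$$\mathbb EQ(z)\le2\sum_jQ(Ve_j)\le2\sum_jQ(Xe_j)\le2D_l^{-2}.$$
Step 4 now provides an $N_{l-1}^{-b}$-diffuse vector $y_l$ in $F_l$ with
$$\mathbb EQ(y_l)\le16d(\kappa)^2D_l^{-2}\le D_l^{-1}<\gamma\quad\text{for all }Q\in\mathcal Q.$$
The vectors $y_1,\dots,y_m$ so obtained contradict Step 3. Thus (1) holds with $D=D_m$.

**Step 6** *We prove assertion (2).*

We claim that there are $\theta>0$ and $Q\in\mathcal Q$ with $Q\ge\theta$ on the unit sphere of $Y$.

Suppose not, and fix $\theta>0$. By compactness of $\mathcal Q$, there are finitely many unit vectors $z_i\in Y$ such that $\min_iQ(z_i)<\theta$ for every $Q\in\mathcal Q$. Separate the compact convex set $\{(Q(z_i))_i:Q\in\mathcal Q\}$ from the set of vectors whose coordinates are all at least $\theta$. This gives a finitely valued random unit vector $z$ in $Y$ with $\mathbb EQ(z)\le\theta$ for all $Q\in\mathcal Q$.

Start from $N_0=m$. Given $N_{l-1}$, use this construction with $\theta=\gamma/(9\kappa)$, where $\kappa=N_{l-1}^{bs}$. Since $\psi^2\in\mathcal Q$ for $\|\psi\|\le1$, condition (3.11) holds. As $d(\kappa)^2\le\kappa$, Step 4 gives an $N_{l-1}^{-b}$-diffuse vector $y_l$ with $\mathbb EQ(y_l)<\gamma$ for all $Q\in\mathcal Q$. Choose $N_l\ge N_{l-1}$ at least as large as the dimension spanned by its values. After $m$ rounds we contradict Step 3, which proves the claim.

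For this $Q$, the norm $Q^{1/2}$ is complete on $Y$. The $Q$-orthogonal projection of $E$ onto $Y$ therefore exists, and its norm is at most $\theta^{-1/2}$. ∎

We can now answer the question of Section 1.

**Corollary 3.2** Let $E_1$ be a Banach space, $E_2$ a uniformly convex Banach space, $L:E_1\to E_2$ bounded and linear, and $T:E_2\to E_2$ nonexpansive. Suppose that $\Sigma=L^{-1}F(T)$ is bounded and that $\mathbb B(Lx_0,r)\subseteq F(T)$ for some $x_0\in E_1$ and $r>0$. Choose $R\ge r$ with $L\Sigma\subseteq\mathbb B(Lx_0,R)$.

Then $L$ is an isomorphism onto a complemented subspace of $E_2$, and $E_1$ has an equivalent Hilbert norm such that
$$\{x:|x-x_0|\le1\}\subseteq\Sigma\subseteq\{x:|x-x_0|\le DR/r\}.$$
Here $D$ depends only on $R/r$ and $\delta_{E_2}$.

**Proof** If $\|Lx\|\le r$, then $x_0+x\in\Sigma$. Since $\Sigma$ is bounded, $L$ is bounded below. Apply Theorem 3.1 to $Y=L(E_1)$ and $p=Lx_0$, and choose the Hilbert norm with $\|Lx\|\le r|x|\le D\|Lx\|$. ∎

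For example, if the cubes $[-1,1]^n$ are represented in this way in spaces with a common modulus of convexity, then $R/r\to\infty$ as $n\to\infty$.

**Corollary 3.3** For a Banach space $E_1$, the following are equivalent.

(1) There are a uniformly convex Banach space $E_2$, a bounded linear $L:E_1\to E_2$ and a nonexpansive $T:E_2\to E_2$ such that $L^{-1}F(T)$ is bounded and (1.2) holds.

(2) $E_1$ is isomorphic to a Hilbert space.

(3) $E_1$ has an equivalent norm that is 2-uniformly convex and 2-uniformly smooth.

**Proof** Corollary 3.2 shows that (1) implies (2). For the converse, let $L$ be an isomorphism onto a Hilbert space and $T$ the metric projection onto its unit ball. Clearly (2) implies (3). A norm as in (3) has type 2 and cotype 2, so (3) implies (2) by [4]. ∎

**Remark 3.4** (a) Uniform convexity cannot be replaced by superreflexivity. For any Banach space $Y$, the mapping
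$$T(t,y)=(\max\{t,\|y\|-1\},\,y)$$
is nonexpansive on $\mathbb R\oplus_\infty Y$. Its fixed point set contains $\mathbb B(0,1/2)$ and meets $Y$ in the unit ball of $Y$. One may take $Y=\ell_4$.

(b) Condition (1.2) cannot be dropped. Let $E_1$ be separable and reflexive, and let $L:E_1\to\ell_2$ be bounded, linear and injective. For every nonempty bounded closed convex $\Sigma\subseteq E_1$, the set $L\Sigma$ is closed and $\Sigma=L^{-1}F(P_{L\Sigma})$, where $P_{L\Sigma}$ is the metric projection.

(c) The conclusion cannot be made isometric, and it does not extend from $Y$ to $E$. On $E=\ell_4(\ell_2)$, let $T$ project each coordinate onto the unit ball of $\ell_2$. Then (3.1) holds for the subspace $Y=\ell_2\oplus_4\ell_2$ formed by the first two coordinates.

(d) The proof gives no uniform bound for the norm of the projection onto $Y$. We also do not know whether Corollary 3.3 holds when $E_2$ is only smooth, strictly convex and reflexive.

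## 4. Application to split null point problems

In the split null point problem, the second condition in (1.1) is replaced by
$$0\in B_2(Lx). \tag{4.1}$$
In Hilbert spaces, the resolvent of $B_2$ converts (4.1) into a fixed point constraint; see [3, Section 4]. In Banach spaces one may take $B_2$ to be either maximal monotone or $m$-accretive.

The monotone choice places no restriction on $E_1$. If $L$ is the identity and $B_2$ is the normal cone operator of the unit ball, then (4.1) describes that ball. The accretive choice behaves differently.

**Theorem 4.1** Let $E_1$ be a Banach space, $E_2$ a uniformly convex Banach space, $L:E_1\to E_2$ bounded and linear, and $B_2$ an $m$-accretive operator on $E_2$. Let $K$ be either $B_2^{-1}(0)$ or the closed convex hull of the domain of $B_2$.

If $L^{-1}K$ is bounded and $L(E_1)$ meets the interior of $K$, then $E_1$ is isomorphic to a Hilbert space and $L(E_1)$ is complemented in $E_2$.

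**Proof** By Corollary 3.2, it suffices to show that $K$ is the fixed point set of a nonexpansive mapping on $E_2$. The resolvents $J_\lambda=(I+\lambda B_2)^{-1}$ are nonexpansive, and $B_2^{-1}(0)=F(J_1)$. This settles the first case.

In the second case, $J_{1/n}w\to w$ for every $w$ in the domain of $B_2$. Hence each sequence $(J_{1/n}x)$ is bounded. Let $Tx$ be its weak limit along a fixed free ultrafilter. Then $T$ is nonexpansive, takes values in $K$, and fixes the domain of $B_2$ pointwise. Since $F(T)$ is closed and convex, $F(T)=K$. ∎

## References

[1] Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms 8, 221–239 (1994).

[2] Takahashi, W., Xu, H.K., Yao, J.C.: Iterative methods for generalized split feasibility problems in Hilbert spaces. Set-Valued Var. Anal. 23, 205–221 (2015).

[3] Liu, M., Chang, S.S., Zuo, P., Li, X.: Iterative methods for solving split feasibility problems and fixed point problems in Banach spaces. Filomat 33, 5345–5353 (2019).

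[4] Kwapień, S.: Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. Studia Math. 44, 583–595 (1972).

[5] Kakutani, S.: Some characterizations of Euclidean space. Jpn. J. Math. 16, 93–97 (1939).

[6] de Figueiredo, D.G., Karlovitz, L.A.: On the extension of contractions on normed spaces. Proc. Sympos. Pure Math. 18, Part 1, 95–104 (1970).

[7] Bruck, R.E.: A characterization of Hilbert space. Proc. Amer. Math. Soc. 43, 173–175 (1974).

[8] Beauzamy, B., Maurey, B.: Points minimaux et ensembles optimaux dans les espaces de Banach. J. Funct. Anal. 24, 107–139 (1977).

[9] Randrianantoanina, B.: Norm one projections in Banach spaces. Taiwanese J. Math. 5, 35–95 (2001).

[10] Skorik, A., Zaidenberg, M.: On isometric reflexions in Banach spaces. arXiv:math/9512204.

[11] Hájek, P., Medina, R.: Compact retractions and Schauder decompositions in Banach spaces. arXiv:2106.00331.

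[12] Pisier, G.: Martingales with values in uniformly convex spaces. Israel J. Math. 20, 326–350 (1975).

[13] Pisier, G.: Holomorphic semi-groups and the geometry of Banach spaces. Ann. of Math. 115, 375–392 (1982).

[14] Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer, Berlin (1991).

[15] Lindenstrauss, J., Pełczyński, A.: Absolutely summing operators in $\mathcal L_p$-spaces and their applications. Studia Math. 29, 275–326 (1968).

[16] Tomczak-Jaegermann, N.: Computing 2-summing norm with few vectors. Ark. Mat. 17, 273–277 (1979).

[17] Johnson, W.B., Szankowski, A.: Hereditary approximation property. Ann. of Math. 176, 1987–2001 (2012).

[18] Bruck, R.E.: Properties of fixed-point sets of nonexpansive mappings in Banach spaces. Trans. Amer. Math. Soc. 179, 251–262 (1973).

[19] Strohmer, T., Vershynin, R.: A randomized Kaczmarz algorithm with exponential convergence. J. Fourier Anal. Appl. 15, 262–278 (2009).

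[20] Le Merdy, C.: $H^\infty$ functional calculus and square function estimates for Ritt operators. Rev. Mat. Iberoam. 30, 1149–1190 (2014).
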